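# Ergodicity and Asymptotic Equipartition for ε-Greedy Q-Learning with a Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic equipartition property in reinforcement learning is known for a policy that is held fixed. We prove it for the learning process itself. Any number of ε-greedy Q-learners, with a constant learning rate $\alpha$ and discount factor $\gamma$, act in a finite ergodic environment that may be partially observed. The rewards satisfy a separation condition, which under full observation says only that no two actions in a state pay the same sure reward. For every $(\alpha,\gamma)$ outside a set of Hausdorff dimension at most one, two runs with arbitrary initial tables can be coupled so that their states, actions, and rewards eventually coincide forever. Hence the process has a unique steady state, its average return is non-random, and its typical sequences are nearly equi-probable. The dimension bound is sharp, and the separation condition cannot be dropped. For a single agent with full observation, we also show that return maximization holds in every ergodic environment exactly when $\epsilon\to0$ and $\alpha\log(1/\epsilon)\to0$.

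**Keywords:** Q-learning, ε-greedy method, asymptotic equipartition property, unique ergodicity, multi-agent learning, return maximization

## 1 Introduction

The asymptotic equipartition property (AEP) says that a long random sequence almost certainly falls in a typical set of nearly equi-probable elements (Shannon, 1948). Iwata, Ikeda, and Sakai (2006) established the AEP for the empirical sequences of reinforcement learning. They called the growth rate of the typical set the stochastic complexity (SC) and used it to study return maximization (RM). Their argument holds the policy fixed throughout the sequence. Iwata (2010) later treated general non-stationary processes by information-spectrum methods. We ask whether the AEP holds for the textbook algorithm while it learns, namely Q-learning (Watkins & Dayan, 1992) with ε-greedy action selection and a constant learning rate. Behind this lies a more basic question: does this algorithm have a steady state that is independent of the initial table and the random seed?

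Unique steady states are known when the data do not depend on the table, that is, for synchronous updates (Amortila et al., 2020) and for a fixed behavior policy (Zhang & Xie, 2024, 2026). If the action probabilities are Lipschitz functions of the table, as in the softmax method, the classical theory of contracting learning models is available (Doeblin & Fortet, 1937; Norman, 1972). Recent error bounds for on-policy Q-learning also smooth the policy (Nanda & Chen, 2025; Singh et al., 2026). The ε-greedy rule is discontinuous, so an arbitrarily faint trace of the past can decide an action. Contraction and positive action probabilities do not by themselves give uniqueness (Bramson & Kalikow, 1993; Stenflo, 2001). Criteria for discontinuous rules require control of the histories near the discontinuity (Gallo & Paccaut, 2013). No density supplies this control here, because finitely many rewards can give the table a singular distribution.

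We prove uniqueness and the AEP for almost every $(\alpha,\gamma)$, with no smallness assumption on $\alpha$ or $\gamma$. To our knowledge this is the first general result of this kind for the ε-greedy rule. The proof never uses an optimal action-value function. It therefore covers partial observation and independent learners in games, where even the limiting dynamics can be chaotic (Wunder, Littman, & Babes, 2010).

The main step is algebraic. Along a fixed history, the table is a polynomial in the parameters. Several near ties at well-separated times let us eliminate the table and obtain a nonzero polynomial that nearly vanishes at those parameters. Thus near ties are sparse for most parameters, and few histories are compatible with a given random seed. Excluding a further small set of parameters then makes near ties rare enough for a coupling. Parameter exclusion through power series comes from the theory of Bernoulli convolutions (Solomyak, 1995; Hochman, 2014). Counting itineraries is familiar from deterministic piecewise contractions (Nogueira, Pires, & Rosales, 2018).

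Section 2 describes the model, and Section 3 states the main theorems. Section 4 relates them to the SC and RM, and Section 5 concludes. Auxiliary results are stated in Appendix A, and the proofs are collected in Appendix B.

## 2 Preliminaries

### 2.1 Learning Process

Let $\mathcal S$ be a finite set of states, $\mathcal A$ a set of $J\ge2$ actions, and $\mathbb R_0\subset\mathbb R$ a finite set of rewards. There are $N\ge1$ agents. Agent $i$ sees the state $s$ through an observation $o_i(s)$, and *full observation* means $o_i(s)=s$. At time $t=0,1,\dots$ the agents choose a joint action $a(t)\in\mathcal A^N$. The environment then draws $s(t+1)$ and $r(t+1)\in\mathbb R_0^N$ from a distribution $\Gamma(\cdot\mid s(t),a(t))$. One agent with full observation gives the usual Markov decision process (MDP).

An *entry* is a triple $u=(i,o,b)$ with $o\in o_i(\mathcal S)$ and $b\in\mathcal A$. Let $d$ be the number of entries. Two entries are *rivals* if they differ only in $b$. The table $Q(t)\in\mathbb R^d$ determines the *greedy profile* $g(t)$, which assigns to each $(i,o)$ its action of largest value. Ties are broken by a fixed order.

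Each agent independently explores with probability $\epsilon$, choosing a uniformly random action, and otherwise plays its greedy action. It then updates $u=(i,o_i(s(t)),a_i(t))$ by

$$Q_u\leftarrow(1-\alpha)Q_u+\alpha\Big(r_i(t+1)+\gamma\max_b Q_{(i,\,o_i(s(t+1)),\,b)}\Big).\tag{1}$$

We say that $r_i(t+1)$ is *credited* to $u$. The constants $\alpha,\gamma,\epsilon$ lie in $(0,1)$. The start $(s(0),Q(0))$ is arbitrary and non-random.

The empirical sequence of $n$ steps is $\boldsymbol x=\{s(t),a(t),r(t+1),s(t+1)\}_{t=0}^{n-1}$. Adding the greedy profile to one step gives the *letter*

$$\sigma(t)=\big(g(t),s(t),a(t),r(t+1),s(t+1)\big),$$

which takes finitely many values.

### 2.2 Ergodic and Separated Environments

**Definition 2.1 (Ergodic environment)** *The environment is ergodic if its state chain is irreducible and aperiodic when all agents act uniformly at random.*

**Definition 2.2 (Separated environment)** *Let $R(u)$ be the set of rewards that can be credited to $u=(i,o,b)$. The entry is sure if $|R(u)|=1$. It is noisy if, in every state $s$ with $o_i(s)=o$, the reward of agent $i$ for action $b$ is not almost surely constant when the other agents act uniformly at random. The environment is separated if every two rivals $u,u'$ satisfy one of the following:*

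- *$R(u)$ and $R(u')$ are disjoint;*
- *one is noisy, and the other is noisy or sure.*

**Example 2.1** Under full observation every entry is sure or noisy, so separation excludes only two actions in one state that pay the same sure reward. The repeated prisoner's dilemma, with the previous joint action as its state, is ergodic and separated. Every environment becomes separated when suitable arbitrarily small constants, one for each action, are added to the rewards.

## 3 Asymptotic Equipartition Property

We first show that the learning process forgets its start.

**Theorem 3.1 (Unique steady state)** *Fix an ergodic and separated environment and $\epsilon\in(0,1)$. There is a set $\mathcal E\subset(0,1)^2$ of Hausdorff dimension at most one, and hence of Lebesgue measure zero, such that the following hold for every $(\alpha,\gamma)\notin\mathcal E$.*

*(a) Two runs with arbitrary starts can be coupled so that their letters agree at all times $t\ge T$, where*

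$$\Pr(T>t)\le C\exp(-t^c).\tag{2}$$

*The constants $C,c>0$ are uniform over bounded sets of initial tables.*

*(b) The chain $(s(t),Q(t))$ has exactly one invariant distribution and converges weakly to it from every start. The law of $(\sigma(t),\sigma(t+1),\dots)$ converges in total variation to a stationary law $P_\infty$ that does not depend on the start.*

*(c) Let $f$ be a real function of a letter, let $\bar f$ be its mean under $P_\infty$, and put $S_n=\sum_{t<n}(f(\sigma(t))-\bar f)$. From every start, $\mathrm E S_n=O(1)$, $\mathrm E S_n^2=O(n)$, and $S_n/n\to0$ almost surely. Moreover, $S_n/\sqrt n$ converges in law to a centered, possibly degenerate, normal distribution.*

See Appendix B.7 for the proof. Taking $f$ to be a reward shows that each agent has a non-random average return. A change of the initial table alters its expected total return only by an amount bounded in $n$.

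**Definition 3.1 (SC and typical set of the learning process)** *Let $w(s,a)$ be the distribution of the state and joint action under $P_\infty$. Let $h(\epsilon)$ be the entropy of $(1-\epsilon+\epsilon/J,\epsilon/J,\dots,\epsilon/J)$. Writing $\mathrm H$ for entropy, define*

$$\psi=Nh(\epsilon)+\sum_{s,a}w(s,a)\,\mathrm H\big(\Gamma(\cdot\mid s,a)\big),\tag{3}$$

$$\mathcal C^n=\{\boldsymbol x:\ |\log\Pr(\boldsymbol x)+n\psi|\le n^{2/3}\}.$$

**Theorem 3.2 (AEP of the learning process)** *Under the assumptions of Theorem 3.1, for $(\alpha,\gamma)\notin\mathcal E$ and every start,*

$$-\frac1n\log\Pr(\boldsymbol x)\to\psi\quad\text{almost surely}.$$

*Furthermore, $\Pr(\mathcal C^n)=1-O(n^{-1/3})$ and $|\mathcal C^n|=\exp\{n\psi+O(n^{2/3})\}$.*

Appendix B.8 contains the proof. The next theorem shows that the AEP can fail even in a two-state MDP.

**Theorem 3.3 (Failure of the AEP)** *Consider the MDP on $\{0,1\}$ in which action 1 changes the state and action 2 draws the next state uniformly. Fix $\gamma_0\in(0,1)$, and let a transition from $s$ to $s'$ pay $1+\zeta(s-\gamma_0s')$. Suppose that either $\zeta=0$, or $\zeta=1$ and $\gamma=\gamma_0$. If $Q(0)=0$ and*

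$$(1-\alpha)^{8\epsilon}>1-\alpha+\alpha\gamma,\tag{4}$$

*then $-n^{-1}\log\Pr(\boldsymbol x)$ converges with positive probability to each of the two values*

$$h(\epsilon)+\tfrac\epsilon2\log2,\qquad h(\epsilon)+\big(1-\tfrac\epsilon2\big)\log2.$$

This is proved in Appendix B.9. Condition (4) holds for all small $\alpha$ when $8\epsilon<1-\gamma$. For $\zeta=0$ the AEP therefore fails on an open set of parameters, so separation cannot be dropped. For $\zeta=1$ the MDP is separated and $\mathcal E$ must contain a segment, so the dimension bound is sharp.

**Remark 3.1** In this MDP the difference between rivals tends to zero. The softmax method with a fixed temperature therefore becomes uniform and satisfies the AEP. The two action-selection strategies thus differ qualitatively.

## 4 The Role of Stochastic Complexity in the Learning Process

### 4.1 Comparison with a Fixed Policy

By Theorem 3.1(c), the empirical conditional distribution of actions given states converges to $w(a\mid s)$. Let $\psi_{\rm fix}$ be the SC of Iwata et al. (2006) for this fixed policy. It is (3) with the first term replaced by $\mathrm H(a\mid s)$. Since $Nh(\epsilon)=\mathrm H(a\mid s,g)$, the difference is a conditional mutual information under $P_\infty$:

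$$\psi_{\rm fix}-\psi=\mathrm I(a;g\mid s).$$

It vanishes exactly when the greedy joint action at the current state is almost surely a function of that state. In every other case, the fixed-policy formula overcounts the typical sequences by an exponential factor.

### 4.2 Stochastic Complexity and Return Maximization

The fixed-policy theory suggests achieving RM by reducing the SC. For a learner this can fail. An underestimated action is seldom tried again, which is known as the hot stove effect (Denrell & March, 2001). We determine how far the SC may be reduced.

**Definition 4.1 (Return maximization)** *Fix $\gamma$, and consider one agent with full observation and $Q(0)=0$. An action is wrong in a state if it does not maximize the optimal action-value function $Q^*$ there. Put*

$$\mathrm{err}(\alpha,\epsilon)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\Pr\big(a(t)\text{ is wrong in }s(t)\big).$$

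*A sequence $(\alpha_j,\epsilon_j)$ achieves RM if $\mathrm{err}(\alpha_j,\epsilon_j)\to0$ in every ergodic MDP.*

**Theorem 4.1 (Condition for RM)** *A sequence $(\alpha_j,\epsilon_j)$ achieves RM if and only if*

$$\epsilon_j\to0\quad\text{and}\quad\alpha_j\log(1/\epsilon_j)\to0.\tag{5}$$

*If only the first condition holds, then $\limsup_j\mathrm{err}(\alpha_j,\epsilon_j)=1$ in some separated MDP with one state.*

See Appendix B.10 for the proof. Because $\log h(\epsilon)/\log\epsilon\to1$ as $\epsilon\to0$, condition (5) says that the agent's share $h(\epsilon)$ of the SC must vanish while remaining at least $\exp\{-o(1/\alpha)\}$.

## 5 Conclusions

For almost every learning rate and discount factor, ε-greedy Q-learning in an ergodic and separated environment has a unique steady state and satisfies the AEP. This includes several agents and partial observation. For a single agent in an MDP, reducing the SC yields RM exactly within the range (5).

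The main theorem has three limitations. It does not certify a particular pair such as $(\alpha,\gamma)=(0.1,0.99)$. Its constants are not explicit, so long transients remain possible. Environments with equal sure rewards are covered only after a perturbation. We do not know whether $\mathcal E$ can be taken empty when every entry is noisy.

## A Related Theorems

Put $\lambda=1-\alpha$, $\kappa=\alpha\gamma$, $\theta=(\lambda,\kappa)$, and $q=Q/\alpha$. Then (1) becomes

$$q_u\leftarrow\lambda q_u+\kappa q_v+r_i,\tag{6}$$

where $v$ is the greedy entry of agent $i$ at its next observation. The letter specifies $u$, $v$, and $r_i$ for every agent.

Write $|\theta|=|\lambda|+|\kappa|$, also for complex $\theta$. Let $\|\cdot\|$ denote the maximum norm and its operator norm. Fix $\eta\in(0,1/6)$ and $B\ge1+\max_{r\in\mathbb R_0}|r|/\eta$, and set

$$\Theta=\{\theta\in[0,1]^2:|\theta|\le1-6\eta\}.$$

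Until Appendix B.7 we consider only $\theta\in\Theta$ and $\|q(0)\|\le B$. Call a probability measure $\nu$ on $\Theta$ *admissible* if, for some $\chi>0$, every disc of radius $y$ has measure $O(y^{1+\chi})$.

The positive constants $C,c$ may change from line to line. They depend on the environment, $\epsilon$, $\eta$, and $B$, and on $\nu$ where it appears. The *margin* of a table is

$$\operatorname{mar}(q)=\min_{u,u'\text{ rivals}}|q_u-q_{u'}|.$$

A *word* is any finite sequence of letters. Given an integer $m$, a word is *regular* if:

- every entry is updated in every $m$ consecutive steps;
- whenever two rivals have both been updated at least $m$ times, the ordered lists of their last $m$ rewards differ.

**Lemma A.1 (Probability of regularity)** *From every start, the first $n$ letters form a regular word with probability at least $1-Cn^2e^{-cm}$.*

Any word $\mathsf w$ can be *replayed* by applying its updates (6) to any $q$ and $\theta$, whether or not its recorded profiles are greedy for the resulting tables. This resembles the action-replay process of Watkins and Dayan (1992). We write the result as $M_{\mathsf w}(\theta)q+b_{\mathsf w}(\theta)$. Let $b_0$ be the least distance between distinct rewards.

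**Lemma A.2 (Replay)** *Let $\mathsf w$ have length $t$.*

*(a) The components of $M_{\mathsf w}$ and $b_{\mathsf w}$ are real polynomials in $\theta$ of degree at most $t$. Those of $M_{\mathsf w}$ have integer coefficients.*

*(b) For complex $|\theta|\le1-\eta$, we have $\|M_{\mathsf w}\|\le1$, and the replay preserves $\{\|q\|\le B\}$. On $\{\|q\|\le B\}\times\Theta$, the replay is $C$-Lipschitz in $(q,\theta)$.*

*(c) If $\mathsf w$ is a segment of a regular word, every monomial in $M_{\mathsf w}$ has degree at least $\lfloor t/m\rfloor$, and $\|M_{\mathsf w}\|\le(1-\eta)^{\lfloor t/m\rfloor}$ on $\Theta$.*

*(d) If in addition $t\ge m^2$, then for rivals $u,u'$ the lowest term of $(b_{\mathsf w,u}-b_{\mathsf w,u'})(\lambda,0)$ is $\rho\lambda^i$ with $i<m$ and $|\rho|\ge b_0$.*

The next lemma is a variant of the classical Cartan estimate.

**Lemma A.3 (Small values)** *Let $1\le K\le D$. Let $F$ be a real polynomial of degree at most $D$ with $|F|\le B'$ for complex $|\theta|\le1-\eta$. Suppose that some monomial of degree at most $K$ has a coefficient of modulus at least $b_0$. Then, for admissible $\nu$ and $0<\delta<1$,*

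$$\nu\{|F|\le\delta\}\le CD^2\delta^{c/K},$$

*where the constants also depend on $B'$.*

In the following two lemmas, $m$ is large and

$$\Lambda=m^3,\qquad k=\Lambda^{2d},\qquad\delta=e^{-k^3},\qquad n=m^{20d}.\tag{7}$$

**Lemma A.4 (Sparsity of near ties)** *There is a closed set $X_m\subset\Theta$, with $\nu(X_m)\le Ce^{-k}$ for each admissible $\nu$, that has the following property. Replay any regular word of length $n$ from any $q$, with $\theta\notin X_m$. Then the margin is at most $\delta$ at no more than $dn/\Lambda$ times $t\in[0,n)$.*

We now realize all runs on one probability space. Let $\omega_0,\omega_1,\dots$ be independent, where $\omega_t$ lists, for every pair $(g,s)$, an outcome $(a,r,s')$ with the appropriate distribution. At time $t$ a run uses the outcome listed for $(g(t),s(t))$. The law of $\omega=(\omega_0,\dots,\omega_{n-1})$ depends on neither $\theta$ nor the start.

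**Lemma A.5 (Number of words for one seed)** *Let $\mathcal W(\omega)$ be the set of regular words of length $n$ that $\omega$ generates from some start and some $\theta\in\Theta\setminus X_m$. For every $\omega$,*

$$|\mathcal W(\omega)|\le\exp(Cn/m^3).$$

**Theorem A.1 (Probability of a near tie)** *There is a set $E_{\eta,B}\subset\Theta$ of Hausdorff dimension at most one such that, for $\theta\in\Theta\setminus E_{\eta,B}$, every start, and $1\le L\le t$,*

$$\Pr\big(\operatorname{mar}(q(t))\le e^{-L}\big)\le C\exp(-L^c).$$

*Here the constants may also depend on $\theta$.*

## B Proofs

### B.1 Proof of Lemma A.1

Let $p$ be $(\epsilon/J)^N$ times the least positive value of $\Gamma$. Given the past, every feasible outcome of a step has probability at least $p$. By ergodicity there is an $\ell$ such that any two states are joined by a feasible path of length exactly $\ell$. Thus a given entry is updated within $\ell+1$ steps with conditional probability at least $p^{\ell+1}$, and

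$$\Pr(\text{a given window of }m\text{ steps misses some entry})\le d\,(1-p^{\ell+1})^{\lfloor m/(\ell+1)\rfloor}.\tag{8}$$

A union bound handles the first condition of regularity.

For the second condition, fix rivals $u,u'$. If their reward sets are disjoint, there is nothing to prove. Otherwise fix integers $n_1,n_2\in[m,n]$. We compare reward number $n_1-j$ of $u$ with reward number $n_2-j$ of $u'$, for $0\le j<m$.

Suppose both entries are noisy. Each comparison is decided when the later of its two rewards is drawn, and different comparisons are decided at different steps. Given the past and the agent's own action, that reward matches the earlier one with probability at most $1-p$. So all $m$ comparisons match with probability at most $(1-p)^m$. If one entry is sure, then $m$ specified rewards of the other must equal a constant, and the same bound holds. Sum over $n_1$, $n_2$, and the rivals. ∎

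### B.2 Proof of Lemma A.2

Part (a) follows from (6) by induction. The bounds in (b) follow from $|\theta|\le1-\eta$ and $(1-\eta)B+|r_i|\le B$. The replay is therefore a bounded holomorphic function of $\theta$, and Cauchy's estimate bounds its derivatives on the convex set $\Theta$. It is $1$-Lipschitz in $q$.

In a window that updates every entry, the least degree occurring in $M_{\mathsf w}$ rises by at least one. The norm is multiplied by at most $|\theta|$. This gives (c).

Finally, $b_{\mathsf w,u}(\lambda,0)=\sum_j\lambda^jr^{(j)}$, where $r^{(0)},r^{(1)},\dots$ are the rewards credited to $u$ in $\mathsf w$, latest first. If $t\ge m^2$, each entry has at least $m$ such rewards. Regularity then gives (d). ∎

### B.3 Proof of Lemma A.3

*A point where $F$ is not small.* By Cauchy's estimate, a coefficient of degree $j$ has modulus at most $B'4^j$. Let $\tau\le1/16$. On $[-\tau,\tau]^2$, the terms of degree above $2K$ then sum to at most $B'(8\tau)^{2K}$ in modulus.

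By Lagrange interpolation, the coefficients of a polynomial of degree at most $2K$ are bounded by $C_0^K$ times its maximum modulus on $[-1,1]^2$, where $C_0$ is absolute. So the sum of the terms of $F$ of degree at most $2K$ has modulus at least $b_0(\tau/C_0)^K$ somewhere in $[-\tau,\tau]^2$. Taking $\tau$ to be a small constant, we find a real point $\theta_0$ with

$$|\theta_0|\le\eta,\qquad|F(\theta_0)|\ge e^{-CK}.$$

*Area.* For a real direction $\theta_1$ with $|\theta_1|=1$, let $f(z)=F(\theta_0+z\theta_1)$. It is bounded by $B'$ on $|z|\le1-2\eta$. By Jensen's formula it has at most $CK$ zeros in the disc $|z|<1-3\eta$.

Divide $f$ by the Blaschke product of these zeros for that disc. The quotient $f_1$ has no zeros there, is bounded by $B'$, and satisfies $|f_1(0)|\ge e^{-CK}$. Harnack's inequality for $\log(B'/|f_1|)$ gives $|f_1|\ge e^{-CK}$ on $|z|\le1-4\eta$. The Blaschke factor of a zero $z_j$ has modulus at least $|z-z_j|/2$. Hence $|f(z)|\ge(y/C)^{CK}$ whenever $|z|\le1-4\eta$ and $z$ is at distance at least $y\in(0,1]$ from these zeros.

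Put $y_0=\delta^{c/K}$ with $c$ small enough. Then $\{z\in[0,1-4\eta]:|f(z)|\le2\delta\}$ has length at most $CKy_0$. Integrating over directions shows that

$$Z=\{\theta\in\mathbb R^2:|\theta|\le1-5\eta,\ |F(\theta)|\le2\delta\}$$

has area at most $CKy_0$.

*Covering.* The lemma is trivial if $y_0>\eta/2$ or $F$ is constant. Otherwise take a grid of side $y_0$, none of whose lines lies in the curves $F=\pm2\delta$. A square meeting $\Theta\cap\{|F|\le\delta\}$ either lies in $Z$ or meets these curves.

At most $CK/y_0$ squares lie in $Z$. Each grid line meets the curves in at most $2D$ points, and the curves have $O(D^2)$ connected components (Milnor, 1964). A square meeting the curves either meets them on its boundary or contains a whole component. So at most $CD^2/y_0$ squares cover $\Theta\cap\{|F|\le\delta\}$. Each has $\nu$-measure at most $Cy_0^{1+\chi}$, which proves the lemma. ∎

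### B.4 Proof of Lemma A.4

Call $t_0<t_1<\dots<t_d$ a *chain* if

$$\Lambda^{2j-1}\le t_j-t_0<\Lambda^{2j}\qquad(1\le j\le d).$$

Fix a regular word, a chain, and a pair of rivals for each $t_j$. In any replay, the difference of the chosen rivals at time $t_j$ is

$$D_j=A_j(\theta)\,q(t_0)+F_j(\theta).$$

Here $A_j$ is a difference of two rows of $M_{\mathsf w}$, and $F_j$ is the corresponding difference in $b_{\mathsf w}$, for the segment $\mathsf w$ from $t_0$ to $t_j$.

*Elimination of the table.* The $d+1$ rows $A_0,\dots,A_d$ are linearly dependent over $\mathbb Q(\lambda,\kappa)$, and $A_0\ne0$. Let $j\ge1$ be the first index such that $A_j$ lies in the span of its predecessors. Choose a nonzero $j\times j$ minor $\Delta$ of $A_0,\dots,A_{j-1}$. Let $\Delta_i$ be the same minor with $A_i$ replaced by $A_j$. Cramer's rule gives $\Delta A_j=\sum_{i<j}\Delta_iA_i$. Therefore

$$P:=\Delta F_j-\sum_{i<j}\Delta_iF_i=\Delta D_j-\sum_{i<j}\Delta_iD_i\tag{9}$$

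is a polynomial in $\theta$ alone, of degree at most $(d+1)k$. By Lemma A.2(b), both $P$ and the minors are bounded by $C$ on $|\theta|\le1-\eta$.

*A large coefficient.* Give $\lambda$ weight $1$ and $\kappa$ weight $m$. By Lemma A.2(d), the lowest-weight part of $F_j$ is a single term of weight below $m$, with a coefficient of modulus at least $b_0$. The nonzero polynomial $\Delta$ has integer coefficients and degree at most $d\Lambda^{2j-2}$. Multiplying lowest-weight parts, we find in $\Delta F_j$ a monomial of weight less than $(d+1)m\Lambda^{2j-2}$ whose coefficient has modulus at least $b_0$.

Each $\Delta_i$ contains the row $A_j$. By Lemma A.2(c), all its monomials have weight at least

$$\Lambda^{2j-1}/m=m^2\Lambda^{2j-2}.$$

For $m\ge d+1$, the monomial just found therefore survives in $P$ with the same coefficient.

*The excluded set.* The polynomial $P$ is determined by a segment of length less than $k$, the time differences, the rivals, and the minor. So there are at most $C^k$ such polynomials. Let $X_m$ be the union of their sets $\{\theta\in\Theta:|P(\theta)|\le\sqrt\delta\}$. Lemma A.3 with $K=D=(d+1)k$ gives

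$$\nu(X_m)\le C^kk^2e^{-ck^2}\le Ce^{-k}.$$

*Counting near ties.* Let $\theta\notin X_m$, and let $\mathcal T\subset[0,n)$ be the set of times with margin at most $\delta$. If $\mathcal T$ contained a chain, (9) would give $|P(\theta)|\le C\delta\le\sqrt\delta$, which is impossible. Hence each $t\in\mathcal T$ has an index $j\in\{1,\dots,d\}$ such that

$$\mathcal T\cap[t+\Lambda^{2j-1},\,t+\Lambda^{2j})=\emptyset.$$

An interval of $\Lambda^{2j}$ consecutive times contains at most $\Lambda^{2j-1}$ elements of $\mathcal T$ with index $j$. Since $\Lambda^{2j}$ divides $n$, at most $n/\Lambda$ elements have that index. Thus $|\mathcal T|\le dn/\Lambda$. ∎

### B.5 Proof of Lemma A.5

By Lemma A.2(b), we can partition $\{\|q\|\le B\}\times(\Theta\setminus X_m)$ into at most $(C/\delta)^{d+2}$ cells so that the replays of any word from two points of one cell differ by at most $\delta/2$. Fix a cell, a representative point in it, and $s(0)$. Consider the prefix tree of the regular words of length $n$ that $\omega$ generates from this cell.

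Suppose that the replay of a prefix from the representative has margin above $\delta$. Every point of the cell that generates this prefix then has the same greedy profile. Since $\omega$ is fixed, the prefix has only one child. Any other prefix has at most $J^d$ children, one for each profile.

By Lemma A.4, each path from the root to a leaf contains at most $dn/\Lambda$ prefixes of the second kind. So the tree has at most $J^{d^2n/\Lambda}$ leaves. Summing over cells and initial states gives

$$\log|\mathcal W(\omega)|\le Ck^3+Cn/m^3.$$

Finally, $k^3=m^{18d}\le n/m^3$ because $d\ge2$. ∎

### B.6 Proof of Theorem A.1

We use the scales (7). Let $Y_m(\omega)$ be the set of $\theta\in\Theta$ such that

$$|b_{\mathsf w,u}(\theta)-b_{\mathsf w,u'}(\theta)|\le3B(1-\eta)^{n/m}$$

for some $\mathsf w\in\mathcal W(\omega)$ and some rivals $u,u'$. By Lemma A.2(d), Lemma A.3 applies to these polynomials with $K=m$ and $D=n$. With Lemma A.5, this gives, for every $\omega$ and all large $m$,

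$$\nu(Y_m(\omega))\le Cn^2\exp\big(Cn/m^3-cn/m^2\big)\le e^{-2m}.$$

Let $f_m(\theta)=\Pr(\theta\in Y_m(\omega))$. This is a Borel function, since $\omega$ takes finitely many values. By Fubini's theorem and Markov's inequality, $\nu\{f_m>e^{-m}\}\le e^{-m}$. By the Borel–Cantelli lemma, the Borel set

$$E_{\eta,B}=\limsup_{m\to\infty}\big(X_m\cup\{f_m>e^{-m}\}\big)$$

is null for every admissible $\nu$. Its definition does not involve $\nu$. Frostman's lemma (Mattila, 1995, Theorem 8.8) implies that a Borel subset of $\Theta$ of dimension above one carries an admissible measure. Hence $E_{\eta,B}$ has dimension at most one.

Fix $\theta\notin E_{\eta,B}$, and let $m$ be large. Suppose that the first $n$ letters form a regular word and $\operatorname{mar}(q(n))\le B(1-\eta)^{n/m}$. By Lemma A.2(c), the initial table contributes at most $2B(1-\eta)^{n/m}$ to a difference of rivals. So $\theta\in Y_m(\omega)$. Therefore, uniformly in the start,

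$$\Pr\big(\operatorname{mar}(q(n))\le B(1-\eta)^{n/m}\big)\le Cn^2e^{-cm}+e^{-m}.$$

By the Markov property at time $t-n$, the same bound holds for $q(t)$ whenever $t\ge n$. Given a large $L\le t$, take the largest $m$ with $m^{20d}\le L$. Then $e^{-L}\le B(1-\eta)^{n/m}$, and the claim follows. Bounded values of $L$ are absorbed in $C$. ∎

### B.7 Proof of Theorem 3.1

Take the union of the sets $E_{\eta,B}$ over $\eta=1/7,1/8,\dots$ and all permitted integers $B$. Let $\mathcal E$ be its preimage under the diffeomorphism $(\alpha,\gamma)\mapsto\theta$. Then $\mathcal E$ has dimension at most one. Fix $(\alpha,\gamma)\notin\mathcal E$, and choose $\eta$ and $B$ to accommodate $\theta$ and the initial tables.

*Part (a).* Consider a run $q(t)$ and a second table $q'(t)$. Let the second table be updated by Q-learning, with its own maxima, along the empirical sequence of the first. The maximum is $1$-Lipschitz. So $\|q-q'\|$ never increases, and it contracts by $1-\eta$ in every window that updates all entries.

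Apply (8) to windows of length $\lceil t^{1/4}\rceil$. It gives $\|q(t)-q'(t)\|<e^{-\sqrt t}/2$, except with probability at most $C\exp(-t^c)$. Theorem A.1 with $L=\sqrt t$ then yields

$$\Pr\big(g(t)\ne g'(t)\big)\le C\exp(-t^c).\tag{10}$$

In particular, the number $G$ of times at which the two profiles differ satisfies $\mathrm EG\le C$.

We couple two actual runs by repeated attempts. An attempt first runs them independently for $\ell$ steps, with $\ell$ and $p$ as in Appendix B.1. Their states then agree with probability at least $p^{2\ell}$, and otherwise the attempt fails. If the states agree, we couple the outcomes $(a,r,s')$ maximally at each further step. The attempt fails when the outcomes first differ. Each failure starts a new attempt.

In this second phase, the two outcome distributions are equal whenever the profiles agree. Otherwise the coupling retains at least a fraction $p$ of the probability of each outcome of the first run. The probability that the phase never fails is thus at least

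$$\mathrm E\,p^G\ge p^{\mathrm EG}\ge p^C.$$

Define the duration of an attempt as the time until it fails. For an attempt that never fails, use the time until the profiles agree forever in the second phase. A failure in the second phase requires different profiles. So by (10), a duration exceeds $t$ with conditional probability at most $C\exp(-t^c)$.

Let $T$ be the sum of the durations. If $T>t$, then either there are more than $\sqrt t$ attempts, or one of the first $\lfloor\sqrt t\rfloor$ attempts lasts longer than $\sqrt t$. The number of attempts has a geometric tail, so (2) follows.

*Part (b).* Let $P_{z,t}$ be the law of $(\sigma(t),\sigma(t+1),\dots)$ from the start $z$. By (a), $P_{z,t}$ and $P_{z',t}$ are within $C\exp(-t^c)$ in total variation. For $t'\ge t$, the law $P_{z,t'}$ is a mixture of laws $P_{z',t}$. Hence these laws converge to a common shift-invariant limit $P_\infty$, and

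$$\|P_{z,t}-P_\infty\|_{\rm TV}\le C\exp(-t^c).\tag{11}$$

By (a) and (8), the distance between the coupled tables also tends to zero in probability, uniformly in the starts. The same mixture argument shows that the laws of $(s(t),q(t))$ converge weakly to a common limit $\mu$. This limit does not depend on $B$, since the sets of starts are nested.

Theorem A.1, applied to the open sets $\{\operatorname{mar}<e^{-L}\}$, gives $\mu\{\operatorname{mar}=0\}=0$. The transition operator maps bounded continuous functions to functions that are continuous outside this null set. So $\mu$ is invariant. Convergence from every start makes it the only invariant distribution.

*Part (c).* By (11) and the Markov property, the conditional mean of $f(\sigma(t+j))-\bar f$ given the first $t$ letters is $O(\exp(-j^c))$. Summing gives $\mathrm ES_n=O(1)$ and $\mathrm ES_n^2=O(n)$. Chebyshev's inequality and the Borel–Cantelli lemma give $S_n/n\to0$ along the squares. Since $f$ is bounded, this extends to all $n$.

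The bound (11), conditioned on any initial word, passes to the limit $P_\infty$. Thus $P_\infty$ is $\phi$-mixing with $\phi(j)\le C\exp(-j^c)$. A bounded stationary $\phi$-mixing sequence with $\sum_j\phi(j)^{1/2}<\infty$ satisfies the central limit theorem (Billingsley, 1968, Theorem 20.1). By (11), this conclusion transfers to every start. ∎

### B.8 Proof of Theorem 3.2

The profile $g(t)$ is determined by the start and the preceding empirical sequence. Hence

$$-\log\Pr(\boldsymbol x)=\sum_{t<n}f(\sigma(t)),\qquad f(g,s,a,r,s')=-\log\Pr(a\mid g,s)-\log\Gamma(s',r\mid s,a).$$

The conditional law of $(a,r,s')$ given $(g,s)$ is the same at all times, so it also holds under $P_\infty$. Therefore $\bar f=\psi$. Theorem 3.1(c) gives the almost sure limit and, with Chebyshev's inequality, the bound on $\Pr(\mathcal C^n)$. Summing probabilities over $\mathcal C^n$ gives

$$\Pr(\mathcal C^n)\,e^{n\psi-n^{2/3}}\le|\mathcal C^n|\le e^{n\psi+n^{2/3}}.\qquad∎$$

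### B.9 Proof of Theorem 3.3

In both cases, $y(s,a)=1/(1-\gamma)+\zeta s-Q(s,a)$ is initially positive and is updated by

$$y(s,a)\leftarrow\lambda y(s,a)+\kappa\min_by(s',b).$$

Fix an action $j$, and let $j'$ be the other action. Put

$$U=\max_sy(s,j),\qquad V=\min_sy(s,j'),\qquad Z=\log(V/U).$$

When $Z>0$, action $j$ is greedy in both states. The quantity $U$ never increases. It is multiplied by at most $\lambda+\kappa$ over two steps that use $j$ in different states. Each use of $j'$ multiplies $V$ by at least $\lambda$, and a use of $j$ leaves $V$ unchanged. Thus $Z$ exceeds any prescribed level with positive probability.

Over two steps, the increment of $Z$ is at least

$$\mathbf 1\{j\text{ is used in both states}\}\log\frac1{\lambda+\kappa}-(\text{number of uses of }j')\log\frac1\lambda.$$

This variable is bounded. While $Z>2\log(1/\lambda)$, its conditional mean is at least

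$$\frac18\log\frac1{\lambda+\kappa}-\epsilon\log\frac1\lambda,$$

which is positive by (4). By Azuma's inequality and a union bound, once $Z$ is large enough it stays above $2\log(1/\lambda)$ at every second step with positive probability. Action $j$ is then greedy forever.

On this event the martingale law of large numbers gives action 2 the frequency $\epsilon/2$ if $j=1$, and $1-\epsilon/2$ if $j=2$. Each transition under action 2 contributes $\log2$ to $-\log\Pr(\boldsymbol x)$. The action choices contribute $nh(\epsilon)+o(n)$. These are the two stated limits. ∎

### B.10 Proof of Theorem 4.1

We omit the index $j$.

*Sufficiency.* Condition (5) implies $\alpha\to0$. Fix $A,\rho>0$. With $p$ and $\ell$ as in Appendix B.1, consider the last $\lceil A/\alpha\rceil$ blocks of length $(\ell+1)\lceil1/(\alpha p^{\ell+1})\rceil$ before a large time $t$. By (8), every block updates every entry with probability $1-o(1)$. The total length $L$ of the blocks satisfies

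$$\log L=O\big(\log(1/\epsilon)+\log(1/\alpha)\big)=o(1/\alpha).$$

We separate the noise as in Tsitsiklis (1994). Set $W=0$ at the beginning of these blocks. Whenever $u$ is updated, put

$$W_u\leftarrow(1-\alpha)W_u+\alpha\xi,\qquad\xi=r+\gamma\max_bQ^*(s',b)-Q^*_u.$$

The successive values of $\xi$ at one entry are independent, bounded, and centered. Their weights in $W_u$ have squares summing to at most $\alpha$. By Hoeffding's inequality, $\|W\|\le\rho$ throughout the blocks, except with probability at most $2dLe^{-c\rho^2/\alpha}=o(1)$.

Let $U=Q-Q^*-W$. On these events, an updated entry of $U$ has modulus at most $(1-\alpha)\|U\|+\alpha\gamma(\|U\|+\rho)$. So the positive part of $\|U\|-\gamma\rho/(1-\gamma)$ contracts by $1-\alpha(1-\gamma)$ in each block. Consequently,

$$\|Q(t)-Q^*\|\le Ce^{-A(1-\gamma)}+\frac\rho{1-\gamma},$$

where $C$ depends only on the MDP and $\gamma$. For large $A$ and small $\rho$, every greedy action is then optimal. The estimates are uniform in $t$, so $\mathrm{err}\le\epsilon+o(1)$.

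*Necessity.* Take one state and two actions. Action 1 pays $v/2$. Action 2 pays $1$ with probability $v$ and $0$ otherwise. This MDP is separated, and action 1 is wrong. Since $\mathrm{err}\ge\epsilon/2$, RM requires $\epsilon\to0$.

Suppose that $\epsilon\to0$ and that $\alpha\log(1/\epsilon)\ge c_0>0$ along a subsequence. Put

$$A=\frac1{1-\gamma}\log\frac4{v(1-\gamma)},\qquad n_0=\lceil A/\alpha\rceil.$$

Choose $v$ so small that $A\log\frac1{1-v}\le c_0/4$. Then $n_0=O(\log(1/\epsilon))$ and $(1-v)^{n_0}\ge(1-v)\epsilon^{1/4}$.

Both entries stay in $[0,1/(1-\gamma)]$. Action 1 is used infinitely often, and its update targets are at least $v/2$. So $Q_1>v/4$ from an almost surely finite time onward. A greedy use of action 2 with reward zero multiplies $Q_2$ by $1-\alpha(1-\gamma)$. After $n_0$ successive such uses, $Q_2\le v/4<Q_1$.

Consider a block of $\lceil\epsilon^{-3/4}\rceil$ steps that begins with $Q_1>v/4$. With probability $1-o(1)$ it contains no exploration. The next $\lfloor\epsilon^{-1/2}\rfloor$ rewards of action 2 contain $n_0$ successive zeros, except with probability at most

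$$\exp\big\{-\lfloor\epsilon^{-1/2}/n_0\rfloor(1-v)\epsilon^{1/4}\big\}=o(1).$$

On these two events, action 2 is used at most $\epsilon^{-1/2}$ times in the block. Hence $\mathrm{err}\to1$ along the subsequence. ∎
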